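# SHARP CONDITIONS ON NONINCREASING ERROR SEQUENCES IN A HYBRID EXTRAGRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Ceng and Huang for their hybrid extragradient method assumes that two error sequences $\{\gamma_n\}$ and $\{c_n\}$ are summable. For nonincreasing error sequences and constant parameters $\alpha,\beta,\lambda$, we show that both assumptions are necessary if the theorem is to hold for all admissible anchor weights $\{\mu_n\}$. Every nonsummable $\{\gamma_n\}$ admits a linear counterexample in $\ell^2$, and every nonsummable $\{c_n\}$ admits a counterexample in the plane. For a linear, asymptotically nonexpansive, uniformly asymptotically regular mapping and a $\rho$-inverse-strongly monotone mapping on the whole space, we prove convergence when $\limsup\gamma_n/\mu_n<1+4\alpha/\beta+2\rho/\lambda$. This constant is best possible.

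**Key Words and Phrases:** Hybrid extragradient method, variational inequality, asymptotically strict pseudo-contraction in the intermediate sense, summability condition, adiabatic approximation.

**2020 Mathematics Subject Classification:** 47H09, 47J25, 47J20, 47A55.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, $P_C$ is the metric projection onto $C$, and $F(S)$ is the fixed point set of a mapping $S$. The following class is due to Sahu, Xu and Yao [12].

**Definition 1.1.** *Let $\kappa\in[0,1)$, and let $\{\gamma_n\}$, $\{c_n\}$ be nonnegative sequences tending to zero. We call $S:C\to C$ an asymptotically $\kappa$-strict pseudo-contraction in the intermediate sense, with error sequences $\{\gamma_n\}$ and $\{c_n\}$, if for all $x,y\in C$ and $n\ge1$,*
$$\|S^nx-S^ny\|^2\le(1+\gamma_n)\|x-y\|^2+\kappa\|(I-S^n)x-(I-S^n)y\|^2+c_n.\tag{1.1}$$

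Let $A:C\to H$ be *$\rho$-inverse-strongly monotone*, that is, $\langle Ax-Ay,x-y\rangle\ge\rho\|Ax-Ay\|^2$ on $C$. Write $\Omega(A,C)$ for the set of $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$, and put $\Sigma=F(S)\cap\Omega(A,C)$. To approximate a point of $\Sigma$, Ceng and Huang [3] start from $x_0,x_1\in C$ and iterate
$$\begin{cases}y_n=P_C(x_n-\lambda Ax_n),\qquad z_n=P_C(y_n-\lambda Ay_n),\\ t_n=\mu_nx_0+(1-\mu_n)z_n,\\ x_{n+1}=(1-\alpha-\beta)x_n+\alpha t_n+\beta S^nt_n.\end{cases}\tag{1.2}$$
They allow $\alpha,\beta,\lambda$ to depend on $n$. Here these are arbitrary constants with
$$\alpha>\kappa,\qquad\beta>0,\qquad s:=\alpha+\beta\le1,\qquad0<\lambda<2\rho.$$
We call $\{\mu_n\}\subset[0,1]$ *admissible* if it is nonincreasing, tends to zero and has infinite sum. We call $S$ *regular* if it is uniformly continuous and
$$\lim_{n\to\infty}\sup_{x\in C'}\|S^{n+1}x-S^nx\|=0\quad\text{for every bounded }C'\subset C.\tag{1.3}$$
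By [3, Theorem 3.1], $x_n\to P_\Sigma x_0$ whenever $S$ is regular, $\Sigma\ne\emptyset$, $\{\mu_n\}$ is admissible and
$$\sum_n\gamma_n<\infty,\qquad\sum_nc_n<\infty.\tag{1.4}$$

The first condition in (1.4) goes back to Schu [13], and conditions of this kind are also used in [8, 12]. For anchored schemes, the customary alternative is $\gamma_n/\mu_n\to0$; see Lim and Xu [9] and Chidume, Li and Udomene [4]. Other algorithms for finding a point of $\Sigma$ appear in [2, 5]. These papers give sufficient conditions. We know of no earlier result showing that (1.4) is necessary for (1.2), or identifying a critical value of $\gamma_n/\mu_n$ for it.

In Section 3 we construct a counterexample for every nonincreasing, nonsummable $\{\gamma_n\}$, including for instance $\gamma_n\sim1/(n\log n)$. Both mappings in it are linear, and $\|x_n\|\to\infty$. The difficulty is that, when $n\gamma_n\to0$, the possible gain on a time interval $[N,8N]$ tends to zero. A single orbit must therefore collect gains from infinitely many scales, with a summable total loss. We achieve this by making it follow a slowly moving eigenvector, an idea taken from the adiabatic theorem [6]. A simpler construction in the plane deals with $\{c_n\}$.

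We then show that, for regular linear $S$ on $C=H$ with $\kappa=c_n=0$ and nonincreasing $\{\gamma_n\}$, the critical value of $\limsup\gamma_n/\mu_n$ is
$$\Gamma:=1+\frac{4\alpha}{\beta}+\frac{2\rho}{\lambda}.\tag{1.5}$$
Section 4 contains the resulting necessary and sufficient condition. It also shows that the linear counterexamples depend on the variational inequality step, since none exists for $A=0$.

## 2. Preliminaries

We use two known results. The first rests on an argument of Maingé [10].

**Lemma 2.1.** [11] *Let $a_n\ge0$, $\nu_n\in(0,1)$, $\sum\nu_n=\infty$ and $a_{n+1}\le(1-\nu_n)a_n+\nu_nb_n$. Suppose that $\limsup_kb_{n_k}\le0$ for every subsequence with $\liminf_k(a_{n_k+1}-a_{n_k})\ge0$. Then $a_n\to0$.*

**Lemma 2.2.** [12, Propositions 3.1 and 3.2] *Let $S:C\to C$ be continuous and satisfy (1.1). Then $F(S)$ is closed and convex. If $w_n\in C$ converges weakly to $w$ and $\limsup_m\limsup_n\|w_n-S^mw_n\|=0$, then $Sw=w$.*

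The mapping $P_C(I-\lambda A)$ is averaged, and its fixed point set is $\Omega(A,C)$; see [1]. Hence there is $\sigma>0$ such that, for $p\in\Sigma$,
$$\|z_n-p\|^2\le\|x_n-p\|^2-\sigma\|x_n-y_n\|^2.\tag{2.1}$$
Expanding squares and using (1.1), we also have
$$\|t_n-p\|^2=(1-\mu_n)^2\|z_n-p\|^2+2\mu_n(1-\mu_n)\langle x_0-p,z_n-p\rangle+\mu_n^2\|x_0-p\|^2,\tag{2.2}$$
$$\|x_{n+1}-p\|^2\le(1-s)\|x_n-p\|^2+(s+\beta\gamma_n)\|t_n-p\|^2-\beta(\alpha-\kappa)\|t_n-S^nt_n\|^2+\beta c_n.\tag{2.3}$$

**Lemma 2.3.** *Let $S$ be regular and satisfy (1.1), let $\{\mu_n\}$ be admissible, and let $\Sigma\neq\emptyset$ and $p=P_\Sigma x_0$. Suppose that $\{x_n\}$ is bounded, that $a_n\ge0$ and $a_n-\|x_n-p\|^2\to0$, and that for some $\eta>0$,*
$$a_{n+1}\le(1-\eta\mu_n)a_n+2s\mu_n\langle x_0-p,z_n-p\rangle+o(\mu_n).\tag{2.4}$$
*Then $x_n\to p$.*

*Proof.* By (2.1)–(2.3),
$$a_{n+1}-a_n\le-s\sigma\|x_n-y_n\|^2-\beta(\alpha-\kappa)\|t_n-S^nt_n\|^2+o(1).$$
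Take a subsequence along which $\liminf(a_{n+1}-a_n)\ge0$. Since $\|z_n-y_n\|\le\|y_n-x_n\|$, the mutual distances of $x_n,y_n,z_n,t_n$ and $w_n:=S^nt_n$ tend to zero along it. By (1.3), $S^mw_n-w_n\to0$ for each $m$.

Thus every weak cluster point of this subsequence of $\{z_n\}$ lies in $F(S)$ by Lemma 2.2. It lies in $\Omega(A,C)$ by the demiclosedness principle for nonexpansive mappings. Hence $\limsup\langle x_0-p,z_n-p\rangle\le0$ along the subsequence, and Lemma 2.1 applies. □

The next inequality produces the constant (1.5). We write $t_+=\max\{t,0\}$.

**Lemma 2.4.** *Put $r=\rho/\lambda-1/2$, $\Lambda=\Gamma/2=1+2\alpha/\beta+r$ and $a=r/\Lambda\in(0,1)$. For all $u,v\ge0$,*
$$Q(u,v):=s[u^2-v^2-r(u-v)^2]+\big((1-s)u+\alpha v+\beta-a\big)_+^2-(u-a)_+^2\le\frac{s}{\Lambda}.$$

*Proof.* If $u<\min\{a,v\}$, raise $u$ to $\min\{a,v\}$. If $v\le u<a$, raise both variables by $a-u$. Neither operation decreases $Q$, so we may assume $u\ge a$.

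Then $Q\le Q_0$, where $Q_0$ is the polynomial obtained by deleting the subscripts $+$. It is concave, because $((1-s)u+\alpha v)^2\le(1-s)u^2+sv^2$. At the point $u=1-\alpha/(\beta\Lambda)$, $v=u-1/\Lambda$, we have $(1-s)u+\alpha v+\beta=u$ and $u-a=s/(\beta\Lambda)$. Therefore, at this point,
$$\tfrac12\partial_uQ_0=s(a-r/\Lambda)=0,\qquad\tfrac12\partial_vQ_0=s/\Lambda-\beta(u-a)=0,\qquad Q_0=s/\Lambda.\qquad\square$$

In the linear examples we take $\rho=1$, which amounts to replacing $(A,\lambda)$ by $(\rho A,\lambda/\rho)$. Let $K$ be skew-adjoint with $\|K\|\le1$, and put
$$A=K(I+K)^{-1},\qquad B=(I-\lambda A)^2.\tag{2.5}$$
For $x=(I+K)y$ we have $\langle Ax,x\rangle=\|Ky\|^2=\|Ax\|^2$. So $A$ is $1$-inverse-strongly monotone and $\|B\|\le1$. Since $A^*=-K(I-K)^{-1}$ and $\|(I-K)^{-1}\|\le1$,
$$B^*f=f+2\lambda Kf+(2\lambda+\lambda^2)K^2f+O(\|K^3f\|),\tag{2.6}$$
with an absolute implied constant. When $C=H$, $S$ is linear and $x_0=0$, the scheme (1.2) becomes
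$$x_{n+1}=M_nx_n,\qquad M_n=(1-s)I+(1-\mu_n)(\alpha I+\beta S^n)B.\tag{2.7}$$
Finally, the numbers $\varepsilon=1/(\lambda\Gamma)$, $\xi=1-2s/(\beta\Gamma)$ and $\zeta=\alpha\xi+\beta$ satisfy
$$(1-s)\xi+\zeta-2\lambda\varepsilon s=\xi,\qquad2\lambda\varepsilon\zeta-(2\lambda+\lambda^2)\varepsilon^2s=s/\Gamma.\tag{2.8}$$

## 3. Divergence Theorems and the Critical Ratio

The examples in this section satisfy (1.1) with $\kappa=0$, and hence with every $\kappa$.

**Theorem 3.1.** *Let $\{\gamma_n\}$ be a nonincreasing null sequence with $\sum\gamma_n=\infty$. Then there are bounded linear operators $S,A$ on $C=H=\ell^2$ and an admissible sequence $\{\bar\mu_n\}$ with the following properties:*

(i) *$S$ is regular, $\|S^n\|^2\le1+\gamma_n$ for all $n$, $A$ is $\rho$-inverse-strongly monotone, and $\Sigma=\{0\}$;*

(ii) *if $x_0=0$ and $0\le\mu_n\le\bar\mu_n$ for all $n$, then $\|x_n\|\to\infty$ for some starting point $x_1$ in (1.2).*

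*Proof.* We take $\rho=1$ and proceed in five steps.

**Step 1. A moving eigenvector.** Let $\{\delta_j\}$ be the standard basis of $\ell^2(\mathbb Z;\mathbb C)$. Define
$$D\delta_j=2^{-j}\delta_j,\qquad U\delta_j=\delta_{j+1},\qquad J=D(U+U^*)D,\qquad T(\tau)=J-\tau D^5\quad(\tau>0).$$
The operator $J(I+D^5)^{-1}$ is compact. Hence $T(\tau)$ is self-adjoint on the domain of $D^5$, is bounded above, and has essential spectrum $\{0\}$. Its quadratic form is positive at $\delta_j+\delta_{j+1}$ for large $j$. The top of its spectrum is therefore an isolated eigenvalue $\theta(\tau)>0$.

The entries of $J$ next to the diagonal are positive, and all others vanish. So if $w$ is a real eigenvector for $\theta(\tau)$, the variational principle shows that $|w|$ is one too. The eigenvalue equation then shows that $w$ has no zero entry. Thus $\theta(\tau)$ is simple, with a unit eigenvector $\varphi(\tau)$ whose entries $\varphi_j(\tau)$ are positive.

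Let $R(\tau)$ be the inverse of $\theta(\tau)-T(\tau)$ on $\varphi(\tau)^\perp$, extended by $R(\tau)\varphi(\tau)=0$. By the perturbation theory of an isolated simple eigenvalue [7, Chapter VII], $\theta,\varphi,R$ are smooth in $\tau$.

Let $E_k$ be the domain of $D^k$, with norm $\|(I+D)^k\cdot\|$, and put $W=(\theta+\tau D^5)^{-1}$. Both $W$ and $WJ$ define smooth families of bounded operators $E_k\to E_{k+1}$, and
$$\varphi=WJ\varphi,\qquad R=WJR+W(I-\varphi\varphi^*).$$
By induction on $k$, $\varphi$ is smooth with values in $E_k$, and $R$ is smooth with values in the bounded operators on $E_k$. Since $U^*DU=D/2$, we have $U^*T(8\tau)U=T(\tau)/4$, and so
$$\theta(8\tau)=\theta(\tau)/4,\qquad\varphi(8\tau)=U\varphi(\tau),\qquad R(8\tau)=4UR(\tau)U^*.\tag{3.1}$$

We write $w(\tau)=\mathcal O(\tau^{-b})$ if
$$\sup_{\tau\ge1}\tau^b\|(I+\tau^{1/3}D)^kw(\tau)\|<\infty\quad\text{for every }k.$$
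The ordinary symbol $O$ refers to the unweighted norm. A family of operators has *order $b$* if it sends $\mathcal O(\tau^{-b'})$ to $\mathcal O(\tau^{-b'-b})$. For $b\geq0$, $D^b$ has order $b/3$, while $U$, $U^*$ and uniformly bounded diagonal operators have order $0$. Hence $J$ and $T(\tau)$ have order $2/3$. By (3.1) and compactness of $[1,8]$,
$$\varphi^{(k)}=\mathcal O(\tau^{-k}),\qquad R\text{ has order }-\tfrac23,\qquad R'\text{ has order }\tfrac13.\tag{3.2}$$

In particular, $\varphi_j(\tau)=O((1+\tau8^{-j})^{-2})$. Also $\varphi_j(\tau)=\varphi_0(8^{-j}\tau)$. So there are $b_1,b_2>0$ such that, for all $j\ge0$,
$$\sum_{8^j\le n<2\cdot8^j}8^{-j}\varphi_j(n)^2\ge b_1,\qquad\sum_{n\ge1}n\,64^{-j}\varphi_j(n)^2\le b_2.\tag{3.3}$$

**Step 2. The gain at each scale.** Fix an integer $q\ge2\beta\Gamma b_2/(sb_1)$. For $0<g\le1/(100q)$, let $G$ be the diagonal operator with entries
$$g_j=\min\{g,\,8^j\gamma_{q8^j}\}\quad(j\ge0),\qquad g_j=0\quad(j<0).$$
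Cauchy's condensation test gives $\sum g_j=\infty$. Put
$$X(\tau)=G\Big(\frac s\Gamma D^3-\frac{\beta\tau}{q}D^6\Big),\qquad\chi_n=\langle X(n)\varphi(n),\varphi(n)\rangle.$$
Then $X$ has order $1$ and $X'$ has order $2$. Since $\|G\|\le g$, we can fix $g$ so small that $|\chi_n|\le1/(100n)$ for all $n$.

Apply (3.3) to the indices with $2\cdot8^j\le N$. For the remaining indices use $\sum_{2\cdot8^j>N}N^264^{-j}\le5$. This gives
$$\sum_{n\le N}\chi_n\ge\frac{sb_1}{2\Gamma}\sum_{2\cdot8^j\le N}g_j-5.$$
Let $\bar\mu_n=\eta\min\{1/n,\gamma_{qn}\}$, where $0<\eta\le1/100$. This sequence is admissible, because $8^j\bar\mu_{8^j}\ge\eta g_j$. Its sum over $8^j\le n<8^{j+1}$ is at most $7\eta g_j/g$. We can therefore fix $\eta$ so that
$$\sum_{n\le N}(\chi_n-\bar\mu_n)\to\infty.\tag{3.4}$$

**Step 3. The operators.** Put
$$L=G^{1/2}D^{3/2},\qquad Z=q^{-1}GD^6+i\beta^{-1}D^5,\qquad Y=-\frac{i}{2\lambda s}J.$$
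Then $L$ has order $1/2$, both $Y$ and $\tau Z^*$ have order $2/3$, and
$$2\lambda sY-\beta nZ^*+\frac s\Gamma L^2=-iT(n)+X(n).\tag{3.5}$$
Let $m$ be a large integer, to be fixed in Step 5. Let $P$ be the orthogonal projection onto $E=\overline{\operatorname{span}}\{\delta_j:j\ge m\}$. With the real part of its inner product, $H=E\oplus E$ is a copy of the real space $\ell^2$. Define
$$S(u,v)=\big(e^{-Z}(u+Lv),\,0\big),\qquad K(u,v)=(PYu+\varepsilon Lv,\,-\varepsilon Lu).\tag{3.6}$$
The operator $K$ is skew-adjoint, and $\|K\|\to0$ as $m\to\infty$. Define $A$ by (2.5).

Since $S^n(u,v)=(e^{-nZ}(u+Lv),0)$, we have
$$\|S^n\|^2=\sup_{j\ge m}\,(1+g_j8^{-j})\exp(-2ng_j64^{-j}/q).$$
The $j$th term is at most $1$ if $n\ge q8^j$. If $n<q8^j$, then $g_j8^{-j}\le\min\{\gamma_n,qg/n\}$. Hence
$$\|S^n\|^2\le1+\min\{\gamma_n,1/(100n)\}.\tag{3.7}$$
The diagonal entries $Z_j$, $j\ge m$, have positive real parts and tend to zero. Therefore $F(S)=\{0\}$ and
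$$\|S^{n+1}-S^n\|\le\sqrt2\,\sup_{j\ge m}|Z_j|e^{-n\operatorname{Re}Z_j}\to0.$$
This proves (i).

**Step 4. An approximate solution of the adjoint recursion.** Let $0\le\mu_n\le\bar\mu_n$ and $n\ge n_0:=16^m$. All implied constants in this step are independent of $m$ and of $\{\mu_n\}$. Define
$$\psi=iR(\varphi'+X\varphi),\qquad w_n=\varphi(n)+\psi(n),\qquad\omega_n=1-i\theta(n)+\chi_n-s\mu_n.$$
By (3.2), $\psi=\mathcal O(\tau^{-1/3})$ and $\psi'=\mathcal O(\tau^{-4/3})$. Thus $w_{n+1}=w_n+\varphi'(n)+\mathcal O(n^{-4/3})$.

Since $\varphi$ is a real unit vector, $\varphi'\perp\varphi$. Hence, at $\tau=n$,
$$-iT\psi=-i\theta\psi-\varphi'-X\varphi+\chi_n\varphi.$$
Combining these relations, we obtain
$$\big(I-iT(n)+X(n)-s\mu_n\big)w_{n+1}=\omega_nw_n+\mathcal O(n^{-4/3}).\tag{3.8}$$

Put $\ell(w)=(Pw,\xi LPw)$ and $\ell_n=\ell(w_n)$. Write $u=Pw_{n+1}$ and $f=(\alpha I+\beta S^{*n})\ell_{n+1}$. We have $S^{*n}(u,v)=(e^{-nZ^*}u,Le^{-nZ^*}u)$. For $\operatorname{Re}z\ge0$ we have $|e^{-z}-1|\le|z|$ and $|e^{-z}-1+z|\le|z|^2$. Counting orders therefore gives
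$$\begin{aligned}f&=(su-\beta nZ^*u,\ \zeta Lu)+\mathcal O(n^{-7/6}),\\ Kf&=(sPYu+\varepsilon\zeta L^2u,\ -\varepsilon sLu)+\mathcal O(n^{-7/6}),\\ K^2f&=(-\varepsilon^2sL^2u,\ 0)+\mathcal O(n^{-7/6}),\\ K^3f&=\mathcal O(n^{-3/2}).\end{aligned}\tag{3.9}$$
Now $M_n^*\ell_{n+1}=(1-s)\ell_{n+1}+(1-\mu_n)B^*f$ and $\mu_n\le1/n$. So (2.6) and (2.8) yield
$$M_n^*\ell_{n+1}=\ell_{n+1}+\Big(\big(2\lambda sPY-\beta nZ^*+\tfrac s\Gamma L^2-s\mu_n\big)u,\ 0\Big)+O(n^{-7/6}).\tag{3.10}$$

Since $n^{1/3}2^{-m}\ge n^{1/12}$, every vector $w=\mathcal O(1)$ satisfies $\|(I-P)w\|=O(n^{-2})$. Moreover, $PY(I-P)$ is bounded uniformly in $m$. We may thus replace $PYu$ by $PYw_{n+1}$ in (3.10). The increment in (3.10) is $\mathcal O(n^{-2/3})$, so its image under $L$ is $\mathcal O(n^{-7/6})$. By (3.5), the right side of (3.10) is therefore $\ell$ applied to the left side of (3.8), up to $O(n^{-7/6})$. We conclude that
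$$M_n^*\ell_{n+1}=\omega_n\ell_n+O(n^{-7/6}),\qquad\|\ell_n\|=1+O(n^{-1/3}).\tag{3.11}$$

**Step 5. Divergence.** For $n<n_0$, the restriction of $nZ$ to $E$ has norm $O(2^{-m})$. As $m\to\infty$, the operators $M_n$ with $n<n_0$ are therefore uniformly close to
$$\operatorname{diag}\big(1-s\mu_n,\ 1-s+\alpha(1-\mu_n)\big).\tag{3.12}$$
Both entries are at least $\alpha/2$. So these $M_n$ are invertible for large $m$, and we can choose $x_1$ with $x_{n_0}=\ell_{n_0}$.

Put $\Pi_n=\prod_{k=n_0}^{n-1}|\omega_k|$. By (3.7), $\|M_n\|\le1+1/(100n)$, while
$$|\omega_n|\ge1+\chi_n-\bar\mu_n\ge1-1/(50n).$$
Hence $\|M_n\|/|\omega_n|\le1+1/(25n)$, and $\|x_n\|\le2n^{1/25}\Pi_n$ for $n\ge n_0$. Using the complex inner product, we get from (3.11)
$$\frac{|\langle x_{n+1},\ell_{n+1}\rangle|}{\Pi_{n+1}}\ge\frac{|\langle x_n,\ell_n\rangle|}{\Pi_n}-O(n^{-7/6+1/25}).$$
The errors are summable, and their sum over $n\ge n_0$ tends to zero as $m\to\infty$. Also $\|\ell_{n_0}\|\to1$. We can thus fix $m$, independently of $\{\mu_n\}$, so that $|\langle x_n,\ell_n\rangle|\ge\Pi_n/2$ for all $n\ge n_0$.

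Finally, $\log|\omega_n|\ge\chi_n-\bar\mu_n-O(n^{-2})$, so $\Pi_n\to\infty$ by (3.4). This proves (ii). □

For the additive errors, two dimensions are enough.

**Theorem 3.2.** *Let $\{c_n\}$ be a nonincreasing null sequence with $\sum c_n=\infty$. Let $C=[-1,1]\times[0,1]$ and $A=0$. Then there are a regular $S:C\to C$ satisfying (1.1) with $\kappa=\gamma_n=0$ and $\Sigma\ne\emptyset$, an admissible $\{\mu_n\}$, and $x_0,x_1\in C$ such that $\|x_n-P_\Sigma x_0\|\ge1$ for all $n\geq1$.*

*Proof.* Put $d_0=1$ and $d_n=(1+1/n)\min\{c_n,1\}/6$. This sequence decreases strictly to zero, and $3d_n\le c_n$. The weights $\mu_n=\beta d_{2n}/4$ are admissible. Choose continuous nondecreasing functions $f,h:[0,1]\to[0,1]$ that vanish at $0$ and satisfy $f(d_n)=d_{n+1}$ for $n\ge0$ and $h(\mu_n)=d_n$ for $n\ge1$. Define
$$S(u,v)=\begin{cases}(u,0),&u\le0,\\ \big(f(\max\{u,h(\min\{u,v\})\}),\,0\big),&u\ge0.\end{cases}$$
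This mapping is continuous, and $S^n(u,v)-(\min\{u,0\},0)\in[0,d_n]\times\{0\}$. Hence $S$ is regular, $\Sigma=[-1,0]\times\{0\}$, and
$$\|S^nx-S^ny\|^2\le\|x-y\|^2+3d_n.$$

Take $x_0=(-1,1)$ and $x_1=(1,0)$, and let $u_n$ be the first coordinate of $x_n$. If $u_n\ge4\mu_n$, then both coordinates of $t_n$ are at least $\mu_n$. The first coordinate of $S^nt_n$ is then at least $f^n(d_n)=d_{2n}$, so $u_{n+1}\ge\beta d_{2n}\ge4\mu_{n+1}$. By induction, $u_n>0$ for all $n$, whereas $P_\Sigma x_0=(-1,0)$. □

We next determine how large the anchor weights must be to compensate for a nonsummable $\{\gamma_n\}$ when $S$ is linear.

**Theorem 3.3.** *Let $C=H$, and let $\Gamma$ be given by (1.5).*

(i) *Let $S$ be linear and regular, with $\|S^n\|^2\le1+\gamma_n$ for a nonincreasing null sequence $\{\gamma_n\}$. Let $A$ be $\rho$-inverse-strongly monotone, not necessarily linear, and let $\Sigma\ne\emptyset$. If $\{\mu_n\}$ is admissible and $\limsup\gamma_n/\mu_n<\Gamma$, then $x_n\to P_\Sigma x_0$.*

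(ii) *Let $\Gamma'>\Gamma$, $\mu_n=1/\log(n+8)$ and $\gamma_n=\Gamma'\mu_n$. Then there are linear $S$ and $A$ on $\ell^2$, satisfying the other hypotheses of* (i)*, for which $\{x_n\}$ is unbounded for $x_0=0$ and some $x_1$.*

*Proof.* Steps 1–3 prove (i), and Step 4 proves (ii). In (i) we translate so that $P_\Sigma x_0=0$. The numbers $r,\Lambda,a$ are those of Lemma 2.4.

**Step 1. A Lyapunov function.** We start from the usual renorming for a power-bounded operator and add a correction term:
$$\begin{aligned}V_n(w)&=\sup\{\|S^kw\|^2:k=0\text{ or }k\ge n\},\\ e_n(w)&=\big((1+\gamma_n)\|w\|^2-V_n(w)\big)^{1/2},\\ \Phi_n(w)&=V_n(w)+\big(e_n(w)-a\sqrt{\gamma_n}\,\|w\|\big)_+^2.\end{aligned}$$
The function $V_n$ is convex, and $V_n(S^nw)\le V_n(w)$. The function $e_n$ is an infimum of seminorms, each bounded by $\sqrt{1+\gamma_n}\,\|\cdot\|$. Hence
$$|e_n(w)-e_n(w')|^2\le(1+\gamma_n)\|w-w'\|^2,\qquad e_n(w)\le\sqrt{\gamma_n}\,\|w\|.\tag{3.13}$$
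Also $\|w\|^2\le\Phi_n(w)\le(1+\gamma_n)\|w\|^2$.

Moreover, $\Phi_{n+1}\le\Phi_n$. First lower $V_n$ to $V_{n+1}$ in the formulas above, keeping $\gamma=\gamma_n$. This does not increase $\Phi$, because $t\mapsto t^2-(t-b)_+^2$ is nondecreasing on $[0,\infty)$ for $b\ge0$. Then lower $\gamma$ to $\gamma_{n+1}$. This does not increase $e-a\sqrt\gamma\,\|w\|$, as one sees by differentiating in $\gamma$ and using $e\le\sqrt\gamma\,\|w\|$ and $a<1$.

**Step 2. One iteration without the anchor.** Fix $n$ and omit it from subscripts. Put $\bar x=(1-s)x+\alpha z+\beta S^nz$. We claim that
$$\Phi(\bar x)\le\Phi(x)+\big(s\gamma/\Lambda+O(\gamma^2)\big)\|x\|^2.\tag{3.14}$$
Since $A0=0$, inverse-strong monotonicity gives
$$\|z\|^2\le\|x\|^2-2r(\|x-y\|^2+\|y-z\|^2)\le\|x\|^2-r\|x-z\|^2.\tag{3.15}$$

The claim is clear if $(1+\gamma)\|\bar x\|^2\le\|x\|^2$. Otherwise $\|\bar x\|=(1+O(\gamma))\|x\|$ and $h:=\sqrt{\gamma(1+\gamma)}\,\|x\|>0$. At both $x$ and $\bar x$, the function $\Phi$ then differs by $O(\gamma^2\|x\|^2)$ from
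$$\Psi=V+(e-ah)_+^2.$$
Let $\bar V$ and $\bar e$ be the averages of $V$ and $e$ over the points $x,z,S^nz$, with weights $1-s,\alpha,\beta$. By (3.13), the variance of the three values of $e$ is at most $1+\gamma$ times the variance of the three points. Together with convexity of $V$, this gives
$$V(\bar x)\le\bar V,\qquad V(\bar x)+e(\bar x)^2=(1+\gamma)\|\bar x\|^2\le\bar V+\bar e^{\,2}.$$
It follows that $\Psi(\bar x)\le\bar V+(\bar e-ah)_+^2$. To see this, use the first inequality if $e(\bar x)\le\bar e$. Otherwise use the second, together with the monotonicity of $t^2-(t-ah)_+^2$.

By (3.13) and (3.15), we have $e(S^nz)\le h$ and
$$\bar V-V(x)\le s(V(z)-V(x))\le s\big[e(x)^2-e(z)^2-r(e(x)-e(z))^2\big].$$
Lemma 2.4 now gives
$$\Psi(\bar x)-\Psi(x)\le h^2Q\big(e(x)/h,\,e(z)/h\big)\le sh^2/\Lambda,$$
which proves (3.14).

**Step 3. The anchor.** Put $\varrho=1+\|x\|$. We show that, uniformly in $x$,
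$$\Phi(x_{n+1})\le\Phi(x)-2s(\mu-\gamma/\Gamma)\|x\|^2+2s\mu\langle x_0,z\rangle+o(\mu)\varrho^2.\tag{3.16}$$
We have $\gamma=O(\mu)$ and $x_{n+1}-\bar x=\mu(\alpha I+\beta S^n)(x_0-z)=O(\mu\varrho)$. Also
$$\|\bar x\|^2\le(1+\gamma)\|x\|^2-sr\|x-z\|^2-\alpha\beta\|z-S^nz\|^2.$$
If $\|x-z\|+\|z-S^nz\|\ge\mu^{1/3}\varrho$, the negative terms here dominate all terms of size $O(\mu\varrho^2)$. Then (3.16) follows for large $n$.

In the opposite case, $x$, $z$ and $\bar x$ differ by $o(1)\varrho$, and
$$\|S^{*n}z-z\|^2\le\gamma\|z\|^2+2\langle z,z-S^nz\rangle=o(1)\varrho^2.$$
Therefore
$$\|x_{n+1}\|^2-\|\bar x\|^2=2s\mu\big(\langle x_0,z\rangle-\|x\|^2\big)+o(\mu)\varrho^2.$$
By (3.13), $\Phi-\|\cdot\|^2$ has Lipschitz constant $O(\sqrt\gamma\,\varrho)$ on a ball about $0$ of radius $O(\varrho)$. The same formula therefore holds for $\Phi(x_{n+1})-\Phi(\bar x)$, and (3.14) gives (3.16).

By (3.16), Step 1 and the hypothesis on $\gamma_n/\mu_n$, the numbers $a_n=\Phi_n(x_n)$ satisfy (2.4). Since $\|z_n\|\le\sqrt{a_n}$, this implies $a_{n+1}\le(1-\eta\mu_n/2)a_n+O(\mu_n)$. So $\{a_n\}$ is bounded, and Lemma 2.3 proves (i).

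**Step 4. Optimality.** Take $\rho=1$, and fix an integer $q\geq1$ with
$$\Delta:=s/\Gamma-s/\Gamma'-\beta/q>0.$$
For large $N$, define $S$, $K$ and $A$ on $\mathbb R^2$ by (3.6) and (2.5), now with the scalars
$$Y=0,\qquad L=\sqrt{\gamma_{qN}},\qquad Z=L^2/(qN).$$
Then $\|S^n\|^2=(1+L^2)e^{-2nZ}\le1+\gamma_n$ for all $n$.

Let $n\le N$, so that $nZ\le L^2/q$, and put $\ell=(1,\xi L)$. The expansions (3.9) hold for $f=(\alpha I+\beta S^{*n})\ell$, with $u=1$ and all errors $O(L^3)$. Hence
$$M_n^*\ell=\big(1+sL^2/\Gamma-\beta nZ-s\mu_n\big)\ell+O(L^3+L\mu_n).$$
The matrix $M_n$ is within $O(L)$ of (3.12), whose first entry exceeds the second by at least $\beta/2$. For large $N$, it therefore preserves the cone $\{(u,v):|v|\le u\}$, on which $\|x\|\le2\langle x,\ell\rangle$. Starting from $x_1=(1,0)$, we obtain
$$\log\langle x_{N+1},\ell\rangle\ge\sum_{n\le N}\Big[\Big(\frac s\Gamma-\frac\beta q\Big)L^2-s\mu_n-O(L^3+L\mu_n+\mu_n^2)\Big]=(\Delta+o(1))\frac{\Gamma'N}{\log N}.$$

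Now take the orthogonal sum of these examples over all large $N$. As in Step 3 of Theorem 3.1, the resulting $S$ is regular and $F(S)=\{0\}$. Moreover, $\|M_N\cdots M_1\|\to\infty$. The uniform boundedness principle supplies the required $x_1$. □

## 4. Applications

We first deduce that (1.4) cannot be replaced by any weaker condition on nonincreasing error sequences alone.

**Theorem 4.1.** *Let $\{\gamma_n\}$ and $\{c_n\}$ be nonincreasing null sequences. The following are equivalent:*

(a) *the iterates (1.2) converge strongly to $P_\Sigma x_0$ for all $H$ and $C$, every $\rho$-inverse-strongly monotone $A$, every regular $S$ satisfying (1.1) with $\Sigma\ne\emptyset$, every admissible $\{\mu_n\}$, and all $x_0,x_1\in C$;*

(b) $\sum\gamma_n<\infty$ *and* $\sum c_n<\infty$.

*Proof.* Theorems 3.1 and 3.2 show that (a) implies (b).

The converse is contained in [3, Theorem 3.1]. Step 2 of the proof there needs $\|S^nt_n-S^{n-1}t_{n-1}\|\to0$, which is not immediate from (1.3), so we give a separate argument. Let $p=P_\Sigma x_0$ and $m_n=\max\{\|x_0-p\|^2,\|x_n-p\|^2\}$. By (2.1) and (2.3), $m_{n+1}\le(1+\gamma_n)m_n+c_n$. Thus $\{x_n\}$ is bounded. By (2.1)–(2.3), the numbers
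$$a_n=\|x_n-p\|^2+\sum_{k\ge n}(\gamma_km_k+c_k)$$
satisfy (2.4) with $\eta=s$, and Lemma 2.3 applies. □

For any regular $S$ satisfying (1.1), with $\Sigma\neq\emptyset$ and admissible $\{\mu_n\}$, the estimates (2.1)–(2.3) also give boundedness and (2.4) when $c_n=o(\mu_n)$ and $\limsup\gamma_n/\mu_n<2s/\beta$. Hence the critical ratio for the full nonlinear class lies in $[2+2\alpha/\beta,\ \Gamma]$. We do not determine it here, nor do we treat the case of equality in Theorem 3.3.

The next result shows that the linear examples need the variational inequality step.

**Theorem 4.2.** *Let $C=H$ and $A=0$, and let $S$ be linear and regular with $\limsup\|S^n\|\le1$. Then $x_n\to P_{F(S)}x_0$ for every admissible $\{\mu_n\}$.*

*Proof.* By the mean ergodic theorem and (1.3), $S^n$ converges strongly to a projection onto $F(S)$. This projection has norm at most one, so it is $P_{F(S)}$. Put $p=P_{F(S)}x_0$ and $|w|_n=\sup_{k\ge n}\|S^kw\|$. Then $|x_0-p|_n\to0$ and
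$$|x_{n+1}-p|_{n+1}\le(1-s\mu_n)|x_n-p|_n+s\mu_n|x_0-p|_n.$$
By Lemma 2.1, $|x_n-p|_n\to0$, so $S^nt_n\to p$. Consequently $\|x_{n+1}-p\|\le(1-\beta)\|x_n-p\|+o(1)$, and $x_n\to p$. □

Finally, divergence persists when the second step of (1.2) is replaced by Korpelevich's extragradient step.

**Theorem 4.3.** *If $0<\lambda\le\rho$, then Theorem 3.1 remains true with $z_n=P_C(x_n-\lambda Ay_n)$ in (1.2).*

*Proof.* With $\rho=1$, we now have $B=I-\lambda A+\lambda^2A^2$. For $y=x-\lambda Ax$,
$$\|Bx\|^2=\|x\|^2-2\lambda\langle Ay,y\rangle-\|x-y\|^2+\lambda^2\|A(x-y)\|^2\le\|x\|^2.$$
In (2.6), the coefficients of $K$ and $K^2$ become $\lambda$ and $\lambda+\lambda^2$. Take $Y=-iJ/(\lambda s)$, $\xi=1-\lambda\varepsilon s/\beta$ and $\zeta=\alpha\xi+\beta$, with $\varepsilon>0$ so small that
$$b:=\lambda\varepsilon\zeta-(\lambda+\lambda^2)\varepsilon^2s>0.$$
The proof of Theorem 3.1 then applies with $b$ in place of $s/\Gamma$. □
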